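# Fast evaluating kernels are additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herbster showed that, for certain additive kernels, an online learner can predict and update exactly in $O(\log m)$ steps after $m$ trials. He asked whether the Gaussian kernel admits any speed-up. We determine which kernels admit his speed-up, among all continuous kernels in a fixed dimension that are analytic off an algebraic hypersurface. First, we prove that the time per trial is $\Theta(1)$, or $\Theta(\log m)$, or between $(\log m/\log\log m)^2$ and $m^{1-\delta}$, or $\Omega(m)$, and we describe each class explicitly. The lower bounds are unconditional in a liberal real-number model of computation. The logarithmic class consists of additive models in derived coordinates, and the Gaussian kernel lies in the last class. Second, we deduce that no universal kernel of this kind in two or more dimensions runs in logarithmic time. Finally, we show under standard hypotheses that, when the dimension grows, neither approximation nor a change of learning algorithm removes the cost of interactions.

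## Introduction

A kernel-based online learner keeps a hypothesis

$$f(q)=\sum_{i=1}^m\alpha_iK(x_i,q). \tag{1}$$

On each trial it evaluates $f$ at one point and adds one term. Herbster [15] reduced the cost of a trial from $O(m)$ to $O(\log m)$ for sums of one-coordinate spline or Laplace kernels, at the price of a restriction to additive models. Two questions remain. Is that restriction a feature of his data structure, or is it forced by the running time? And, as he asked explicitly, can (1) be evaluated in fewer than order $m$ steps for $K(p,q)=e^{-\sigma(p-q)^2}$ after polynomial preprocessing?

In Part 1 we answer both questions by the classification in Figure 1. Every kernel in our class that some algorithm can maintain in logarithmic time can already be maintained by finitely many of Herbster's trees. For the Gaussian kernel, no amount of preprocessing helps. In Part 2 we transfer the classification to the projection algorithm for regression, and we give conditional lower bounds for arbitrary learners.

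| Simplest form of $K(p,q)$ | Example | Time per trial |
|---|---|---|
| $\sum_j a_j(p)b_j(q)$ | polynomial | $\Theta(1)$ |
| $\sum_j a_j(p)b_j(q)[\varphi_j(p)<\psi_j(q)]$ | additive spline | $\Theta(\log m)$ |
| $\sum_j a_j(p)b_j(q)[(p,q)\in S_j]$ | product of two Laplace kernels | $\Omega((\log m/\log\log m)^2)$ and $O(m^{1-\delta})$ |
| none of these | Gaussian | $\Omega(m)$ |

**Fig. 1.** The four classes. Sums are finite, $[\cdot]$ denotes an indicator, and the sets $S_j$ are semialgebraic.

## 1 The cost of kernel evaluation

Work following [15] has supplied further examples of fast kernels, among them the intersection kernel [20] and piecewise linear kernels for attention [27]. Smooth kernels in fixed dimension can be evaluated quickly if an approximation suffices [12, 16]. The lower bounds for kernel methods in [2, 4] are conditional and let the dimension grow. Those in [7] restrict the learner's access to the kernel matrix. None of these results says which kernels have an exact logarithmic-time algorithm.

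Our main contribution is a structure theorem. It says that a kernel which is not additive in the sense of Figure 1 either has infinite rank on an open set where it is analytic, or encodes two-dimensional range sums. We combine it with known lower bound techniques, which we adapt to real-valued memory.

### 1.1 Preliminaries

Let $X\subset\Re^c$ be nonempty, open and semialgebraic. A set is *thin* if it lies in the zero set of a nonzero polynomial. To *delete* a thin set is to remove such a zero set. A statement holds *generically* if it holds off a thin set.

**Definition 1.** A kernel $K:X\times X\to\Re$ is *piecewise analytic* if it is continuous, and is real analytic off the zero set of a nonzero polynomial.

This includes the Gaussian, Matérn, polynomial, spline and Wendland kernels, and it is closed under sums and products. Part 1 uses neither symmetry nor positive definiteness. Its constants may depend on $K$.

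**Definition 2.** $K$ has *piecewise finite rank* if, after deleting a thin set from $X$,

$$K(p,q)=\sum_{j=1}^d a_j(p)\,b_j(q)\,[(p,q)\in S_j]\qquad\text{for all }p,q\in X, \tag{2}$$

with $a_j,b_j$ analytic and $S_j$ semialgebraic. It is *ordered-additive* if we may take $S_j=\{\varphi_j(p)<\psi_j(q)\}$ with $\varphi_j,\psi_j$ analytic and semialgebraic. It has *finite rank* if we may take $S_j=X\times X$.

Deletion may disconnect $X$, and the indicator of a component is then analytic. For an ordered-additive kernel, every hypothesis has the form

$$f(q)=\sum_{j=1}^d b_j(q)\,f_j(\psi_j(q)),\qquad f_j(s)=\sum_{i:\ \varphi_j(x_i)<s}\alpha_i\,a_j(x_i). \tag{3}$$

Only the one-variable functions $f_j$ are learned. This is an additive model with varying coefficients [13] in the fixed coordinates $\psi_j$. In [15], the nonconstant $\varphi_j$ and $\psi_j$ are the original coordinates, up to sign.

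A model with real-valued memory must forbid packing many reals into one by interleaving their digits. We forbid little else.

**Definition 3.** A function $g$ of finitely many real variables is *admissible* if, for every analytic map $\gamma$ from a nonempty open set into the domain of $g$, the composition $g\circ\gamma$ is analytic on some nonempty open subset.

Analytic functions, semialgebraic functions, the floor function, arbitrary functions of integers, and compositions of these are all admissible.

An *algorithm* is a deterministic program with finitely many real registers and a memory of real cells with integer addresses. A step is a load, a store, a branch on a sign, or an application of an admissible function to registers. The algorithm supports two operations: inserting a term into (1), and evaluating $f(q)$ exactly. Registers are cleared between operations. The algorithm may exclude a fixed thin set of patterns. We write $t(m)$ for the worst-case number of steps of any one of its first $m$ operations.

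We use the following standard facts [6, 9].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic. The finite members of a semialgebraic family have bounded size.
- Semialgebraic sets of less than full dimension are thin. Taking the closure of a semialgebraic set adds a set of lower dimension. A semialgebraic function is generically analytic.
- For any order of the variables, finitely many semialgebraic sets have a common finite *cylindrical decomposition* into cells. Each cell is a contractible analytic manifold. Its projection to an initial segment of the variables is a cell, and so is each nonempty fibre of that projection.
- A closed semialgebraic subset of codimension at least two does not disconnect a connected manifold.

### 1.2 Three lower bounds

We first replace the algorithm by its derivative.

**Lemma 1.** *Consider finitely many halting runs whose inputs are analytic functions of a parameter $\theta$ in a nonempty open set. On some nonempty open subset, each run follows a fixed sequence of instructions and addresses, and every number computed is analytic in $\theta$. Moreover, the gradient of each computed number lies in the span of the gradients of its operands.*

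*Proof.* Suppose that this holds for the first $n$ steps on an open set. The operands of the next step form an analytic map $\gamma$. On a smaller open set, $\gamma$ has constant rank and the result $g\circ\gamma$ is analytic. The result is constant on the fibres of $\gamma$, which gives the claim about gradients. Signs and addresses are integer-valued, so they are constant on a smaller set still.

This argument works inside any open set. Hence the parameters near which the claim holds for $n$ steps form a dense open set. By Baire's theorem some $\theta$ lies in all these sets. Its runs halt, so a neighbourhood of it suffices. ∎

A *box* is a product $P\times Q$ of open balls. The *rank* of $K$ on a box is the supremum of the ranks of the matrices $(K(p_i,q_j))$ with $p_i\in P$ and $q_j\in Q$. If $K$ is analytic on a box, then its minors are analytic, so it has the same rank on every smaller box.

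**Lemma 2.** *Suppose that $K$ is analytic and of infinite rank on a box. Then, after any finite preprocessing of $m$ terms, evaluation reads at least $m$ cells in the worst case.*

*Proof.* Shrink the box $P\times Q$ to avoid the excluded patterns. Fix $x_1,\dots,x_m\in P$ such that the functions $K(x_i,\cdot)$ are linearly independent on $Q$. Apply Lemma 1 with $\theta=(\alpha,q)$. Within the resulting open set, fix $\alpha$ and let $q$ range over a ball.

The same cells are read for all these $q$, and their contents before the evaluation depend only on $\alpha$. The $\alpha$-gradient of the output is $(K(x_1,q),\dots,K(x_m,q))$, and it lies in the span of the gradients of those contents. By analyticity the functions $K(x_i,\cdot)$ remain independent on the ball, so this span is $\Re^m$. ∎

This is the parameter count familiar from polynomial evaluation with preprocessing [22]; see also [10].

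The other two bounds concern families of matrices. The *order matrices* are $([u<v])$ with $u,v\in\{1,\dots,n\}$. The *dominance matrices* are $([u_1<v_1][u_2<v_2])$ with $u,v\in\{1,\dots,n\}^2$.

**Definition 4.** $K$ *realizes* a family of matrices if there is a constant $\mu$ with the following property. For every matrix $E$ of the family and every thin set, there are signed measures $\xi_u,\zeta_v$ on $X$, each with at most $\mu$ atoms and avoiding the thin set, such that

$$E_{uv}=\iint K\,d\xi_u\,d\zeta_v .$$

With $\mu$ insertions we can then *insert row $u$* with any weight. With $\mu$ evaluations we can *ask column $v$*, that is, obtain the weighted sum of the entries $E_{uv}$ over the inserted rows.

**Lemma 3.** *If $K$ realizes the order matrices, then every algorithm has $t(m)=\Omega(\log m)$.*

*Proof.* Let $n=2^h$ be maximal with $2n\mu\le m$, and let $\pi$ reverse the $h$ bits of an integer. At time $i=0,\dots,n-1$, insert row $\pi(i)+1$ with weight $\alpha_i$ and ask column $\pi(i)+1$. Apply Lemma 1 with $\theta=\alpha$.

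Let $I,I'$ be the first and second halves of a dyadic time interval, each of length $l$. Then $\pi(I)$ is a progression with step $n/l$, and $\pi(I')=\pi(I)+n/(2l)$. So the derivative of the answers in $I'$ with respect to the weights in $I$ is, after reordering, a triangular matrix of rank $l$.

Cells last written before $I$ do not depend on these weights. Hence at least $l$ loads in $I'$ read a value written in $I$. Each load is counted for at most one dyadic interval, so there are at least $hn/2$ loads in total. Thus $t(m)\ge h/(4\mu)$. ∎

**Lemma 4.** *If $K$ realizes the dominance matrices, then every algorithm has $t(m)=\Omega((\log m/\log\log m)^2)$.*

*Proof.* A signed combination of four rows gives the indicator of a rectangle. So we can insert weighted rectangles in a finite grid, and query the total weight covering a grid point, in at most $\tau=4\mu\,t(m)$ steps each. We may assume $\tau\le\log^2m$. Let $h$ be the largest even integer below $\log m/(10\log\log m)$, and put $b=30\tau h^2$.

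*The instance.* Grid points are pairs $(v,w)$ of strings in $\{1,\dots,b\}^h$, each ordered lexicographically. For each even $L$ with $2\le L\le h$, put $N=b^L$ and form a layered graph $G_L$.

- The $N$ vertices of level $l$, for $0\le l\le L$, are the pairs of prefixes $(v_{\le l},w_{\le L-l})$.
- The edges of layer $l$, for $1\le l\le L$, are the pairs $(v_{\le l},w_{\le L-l+1})$. Such an edge joins $(v_{\le l-1},w_{\le L-l+1})$ to $(v_{\le l},w_{\le L-l})$.

Each layer consists of $N/b$ disjoint copies of the complete bipartite graph with $b$ vertices on each side. The grid points extending a given edge form a rectangle. The edges whose rectangles contain a given point form a path from level $0$ to level $L$, and a uniform point gives a uniform path.

Insert the rectangles of $G_h,G_{h-2},\dots,G_2$ in this order, each with its own weight, and then make one query. For large $m$ this uses at most $4\mu b^{h+2}\le m$ operations. Apply Lemma 1 to the runs for all queries together.

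Label a cell $L$ if its last write before the query occurred during the insertion of $G_L$. Let $k_L$ be the mean number of cells labelled $L$ that a uniform query reads. We show that $k_L>L/20$. It follows that $\tau\ge\sum_Lk_L\ge h^2/80$, which proves the lemma.

*One graph.* Suppose that $k_L\le L/20$, and take gradients only with respect to the weights of $G_L$. The gradient of an answer is the incidence vector of its path. Unlabelled cells, and cells with a label larger than $L$, have gradient zero. At most $2\tau hb^{L-1}\le N$ cells have a smaller label, and at most $S=\tau LbN$ have label $L$. For each path, fix a query giving that path which reads the fewest cells labelled $L$.

A *routing* is a choice of a perfect matching in every layer. It consists of $N$ disjoint paths. There are $(b!)^{NL/b}\ge(b/e)^{NL}$ routings, and every path lies in equally many. By Markov's inequality, for at least half of the routings the $N$ queries together read at most $s=NL/10$ cells labelled $L$. The number of sets of at most $s$ such cells is at most

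$$(eS/s)^s=(10e\tau b)^{NL/10}\le b^{NL/5}.$$

Fix one such set, and consider the paths whose queries read no other cell labelled $L$. Their incidence vectors span a space of dimension at most $s+N\le NL$. A basis chosen from among them covers every edge that they use, so they use at most $NL^2$ edges.

A routing is determined by one outgoing edge at each of $NL$ vertices. By the inequality of arithmetic and geometric means, at most $L^{NL}$ routings use only those edges. Therefore

$$\tfrac12(b/e)^{NL}\le b^{NL/5}L^{NL}.$$

This gives $b^{4/5}\le2eh$, contradicting $b\ge30h^2$. ∎

The proof of Lemma 3 is the information transfer argument of Pătraşcu and Demaine [25]. The bound of Lemma 4 is known for range sums in the group model [23] and in the cell-probe model with finite words [17]. The proof above combines the epochs of Fredman and Saks [11] with Pătraşcu's butterfly graphs [24], a combination also used in [18].

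### 1.3 The structure of a kernel

We now show that Lemmas 2 and 4 describe the only obstructions to Herbster's method.

**Lemma 5.** *If a piecewise analytic kernel has finite rank on every box on which it is analytic, then it has piecewise finite rank.*

*Proof.* Take a cylindrical decomposition, with the variables $p$ first, of the complement of the zero set in Definition 1. Let $C$ be an open cell, and let $D$ be its projection to $p$.

For a box $P\times Q\subset C$ containing $(p,q)$, consider the germs at $p$ of the functions in $\mathrm{span}\{K(\cdot,q'):q'\in Q\}$. This space is finite-dimensional and does not change when the box shrinks. It is therefore locally constant in $q$. The fibre of $C$ over $p$ is connected, so the space depends only on $p$. Call it $A_p$.

One box describes $A_{p'}$ for all $p'\in P$. Hence a basis of $A_p$ continues analytically along every path in $D$ and remains a basis. Since $D$ is simply connected, there are analytic functions $a_1,\dots,a_r$ on $D$ whose germs form a basis of every $A_p$. Expanding the germ of $K(\cdot,q)$ in this basis gives

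$$K(p,q)=\sum_j a_j(p)\,\beta_j(p,q)\quad\text{on }C,$$

where each $\beta_j$ is analytic and locally independent of $p$.

Decompose $C$ again, with the variables $q$ first. Each new open cell has connected fibres over $q$, so on it $\beta_j(p,q)=b_j(q)$. Delete from $X$ the boundaries of all the projections used, and extend the functions $a_j,b_j$ by zero. They are now analytic on $X$.

The open cells have dense union. Assign each remaining pair to the first cell whose closure contains it. By continuity the formula of that cell holds at the pair. This gives (2). ∎

A *step function* is a semialgebraic function with finitely many values. Suppose that (2) holds, and let $P,Q$ be components of $X$. Choosing bases for the spans of the $a_j$ on $P$ and of the $b_j$ on $Q$, we may write

$$K(p,q)=\sum_{i=1}^r\sum_{j=1}^s g_{ij}(p,q)\,a_i(p)\,b_j(q)\quad\text{on }P\times Q. \tag{4}$$

Here the $g_{ij}$ are step functions, and each of the families $(a_i)$ and $(b_j)$ is linearly independent.

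We say that a step function $g$ *realizes* a family of matrices if Definition 4 holds for $g$, with $g$ generically constant near each pair of atoms and its value there understood as that constant. Such atoms can be perturbed freely.

**Lemma 6.** *If some $g_{ij}$ in (4) realizes a family of matrices, then so does $K$.*

*Proof.* Perturb the atoms so that they avoid the given thin set and all the step functions in (4) are constant near every pair of atoms. Surround the atoms by balls small enough to preserve both properties.

Since $P$ is connected, $a_1,\dots,a_r$ are independent on each ball in $P$. So each such ball carries a signed measure with $r$ atoms that integrates $a_i$ to one and the other basis functions to zero. Replace the original point mass by this measure. Do the same in $Q$ for $b_j$. By (4), the integral of $K$ against two replacement measures is the value of $g_{ij}$ at the original pair. The number of atoms grows by a factor of at most $\max(r,s)$. ∎

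The next lemma is the centre of the argument. In it, $P',Q'$ denote open semialgebraic sets, and $\varphi,\psi$ denote analytic semialgebraic functions on them with nowhere vanishing gradients.

**Lemma 7.** *Let $g$ be a step function on $P\times Q$, where $P,Q\subset\Re^c$ are open and semialgebraic.*

*(a) Either $g$ realizes the order matrices, or it is generically a linear combination of functions $[p\in P'][q\in Q']$.*

*(b) Either $g$ realizes the dominance matrices, or it is generically a linear combination of functions $[p\in P'][q\in Q']$ and $[p\in P'][q\in Q'][\varphi(p)<\psi(q)]$. If $c=1$, the second alternative holds.*

*Proof.* We may delete thin sets from $P$ and $Q$ finitely many times.

*Step 1: walls.* Let $\Sigma$ be the set of points near which $g$ is not generically constant. It is semialgebraic, thin, and closed in $P\times Q$. It has dimension $2c-1$ near each of its points, because a smaller set cannot separate two values of $g$.

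Take a cylindrical decomposition of $\Sigma$ with the variables $p$ first. Whenever a cell has a thin projection to $P$ or to $Q$, delete that projection. On each remaining cell of dimension $2c-1$, both projections are submersions off a subset of lower dimension, by analyticity.

Let $W$ consist of the points of these cells at which both projections are submersions and near which $\Sigma$ coincides with the cell. Then $W$ is semialgebraic and dense in $\Sigma$. Near a point $z=(p_0,q_0)$ of $W$ we have

$$\Sigma=\{H=0\},\qquad \nabla_pH\ne0,\qquad\nabla_qH\ne0,$$

with $H$ analytic. Generically, $g$ takes two different values $\gamma_+$ and $\gamma_-$ on the sides $H>0$ and $H<0$.

If $W$ is empty, then $g$ is generically constant on each product of components, and both claims hold. Otherwise choose vectors $e,e'$ with $\nabla_pH(z)\cdot e=-1$ and $\nabla_qH(z)\cdot e'=1$. For $1\le u\le n$ and $0\le v\le n$,

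$$H\big(p_0+\varepsilon ue,\ q_0+\varepsilon(v-\tfrac12)e'\big)=\varepsilon(v-\tfrac12-u)+O(\varepsilon^2).$$

For small $\varepsilon$, the value of $g$ at this pair is $\gamma_-+(\gamma_+-\gamma_-)[u<v]$. Subtracting column $0$ and rescaling realizes the order matrices. This proves (a).

*Step 2: curved walls.* Suppose that at some $z\in W$ there are vectors $e\perp\nabla_pH$ and $e'\perp\nabla_qH$ with

$$e^{T}(\partial_p\partial_qH)\,e'\ne0. \tag{5}$$

This requires $c\ge2$. Scale $e'$ so that the left side of (5) is one. By the implicit function theorem there are analytic surfaces $p(s_1,s_2)$ and $q(t_1,t_2)$ through $p_0$ and $q_0$ with

$$H(p(s),q_0)=s_2,\qquad H(p_0,q(t))=t_2,\qquad\partial_{s_1}p(0)=e,\qquad\partial_{t_1}q(0)=e'.$$

The function $H(p(s),q(t))-s_2-t_2$ vanishes when $s=0$ and when $t=0$. Hence

$$H\big(p(\varepsilon s_1,\varepsilon^2s_2),\,q(\varepsilon t_1,\varepsilon^2t_2)\big)=\varepsilon^2(s_1t_1+s_2+t_2)+O(\varepsilon^3).$$

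For $u\in\{1,\dots,n\}^2$ and $v\in\{0,\dots,n\}^2$, take $s=(3^{-u_1},-3^{u_2-u_1})$ and $t=(3^{v_2},-3^{v_2-v_1})$. Then

$$s_1t_1+s_2+t_2=3^{v_2-u_1}\big(1-3^{u_1-v_1}-3^{u_2-v_2}\big).$$

This is positive if $u_1<v_1$ and $u_2<v_2$, and negative otherwise. Taking $\varepsilon$ small, subtracting column $(0,0)$ and rescaling realizes the dominance matrices. From now on we assume that (5) never holds.

*Step 3: flat walls are locally comparisons.* Restrict the form $\vartheta=\nabla_pH\cdot dp$ to $W$. It does not vanish, and its kernel consists of the vectors $(e,e')$ with $e\perp\nabla_pH$ and $e'\perp\nabla_qH$. We have

$$d\vartheta=\sum_{i,j}\partial_{p_i}\partial_{q_j}H\ dq_j\wedge dp_i ,$$

which vanishes on this kernel because (5) fails.

By the Frobenius theorem, $W$ locally carries an analytic function whose differential is a nonzero multiple of $\vartheta$. This function is locally constant on the fibres of both projections, since their tangent vectors lie in the kernel. It is therefore both a function $\varphi(p)$ and a function $\psi(q)$. So near each of its points,

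$$W=\{\varphi(p)=\psi(q)\},\qquad\nabla\varphi\ne0,\quad\nabla\psi\ne0. \tag{6}$$

*Step 4: finitely many comparisons suffice.* Let $F$ be a nonzero polynomial vanishing on all the cells from Step 1. Let $C$ be one of these cells that meets $W$. Let $\Pi_C(p)$ be the matrix of the orthogonal projection, in coefficient space, onto the polynomials in $q$ of degree at most $\deg F$ that vanish on the fibre $C_p$.

The entries of all the $\Pi_C$ form a finite family $\Phi$ of semialgebraic functions. After a deletion, each is analytic, and on each component of $P$ it is either constant or has nowhere vanishing gradient.

Consider (6) near $(p_0,q_0)\in W\cap C$. If $\varphi(p)=\varphi(p')$, then the connected analytic manifolds $C_p$ and $C_{p'}$ share an open piece, so the same polynomials vanish on them. Thus $\Pi_C$ is locally a function of $\varphi$.

Moreover, $\Pi_C$ is not constant near $p_0$. If it were, some nonzero polynomial $F(p,\cdot)$ would vanish on all the nearby fibres, and these cover a neighbourhood of $q_0$. So some entry of $\Pi_C$ equals $\chi\circ\varphi$ near $p_0$, with $\chi'\ne0$. Replacing $(\varphi,\psi)$ by $(\chi\circ\varphi,\chi\circ\psi)$, we may take $\varphi\in\Phi$ in (6).

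For $\varphi\in\Phi$ and $q\in Q$, consider the numbers $y$ such that $\varphi\equiv y$ on a nonempty relatively open subset of $\{p:(p,q)\in W\}$. They form a countable semialgebraic set, and hence a finite one. So they are listed by a finite family $\Psi$ of semialgebraic functions of $q$. After a deletion, $\Psi$ has the same regularity as $\Phi$. The function $\psi$ in (6) agrees at each point with a member of $\Psi$. By analyticity it is locally one of them.

We may treat each pair of components of $P$ and $Q$ separately. Since $W$ is dense in $\Sigma$, the set $\Sigma$ is now covered by finitely many *sheets*

$$M_i=\{\varphi_i(p)=\psi_i(q)\},$$

where $\varphi_i,\psi_i$ are analytic and semialgebraic, with nowhere vanishing gradients. Each sheet is a closed analytic hypersurface in $P\times Q$.

*Step 5: corners.* By analyticity, the points near which $M_i$ coincides with $M_j$ form a union of components of $M_i$. Let $Z$ be the set of points lying on two sheets that do not coincide nearby. It is closed and semialgebraic, of dimension at most $2c-2$.

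On $M_i\setminus Z$ define the *jump* $J_i$ to be the value of $g$ on the side $\varphi_i<\psi_i$ minus its value on the other side. The jump is locally constant.

Decompose $Z$ into cells, compatibly with the sheets, and delete the thin projections of cells. If $c=1$, nothing of $Z$ remains. Call $z\in Z$ *regular* if the following hold.

1. Near $z$, the set $Z$ is a manifold of dimension $2c-2$ contained in every sheet through $z$.
2. Both projections of $Z$ are submersions at $z$.
3. Any two sheets through $z$ either coincide near $z$ or are transverse at $z$.

The first two conditions hold off a set of dimension at most $2c-3$. So does the third, as we now check.

Suppose that $M_i$ and $M_j$ are tangent along an open piece of $Z$ on which the first two conditions hold. Both projections of the piece are open. So the gradients of $\varphi_i$ and $\varphi_j$ are parallel on an open set, and likewise those of $\psi_i$ and $\psi_j$. Locally, then, $\varphi_j=\chi\circ\varphi_i$ and $\psi_j=\tilde\chi\circ\psi_i$ with $\chi,\tilde\chi$ injective. On $Z$ the common value $\varphi_i=\psi_i$ ranges over an interval, and $\chi=\tilde\chi$ on that interval. Hence the two sheets coincide locally.

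Now suppose that, at a regular point $z=(p_0,q_0)\in M_i$, the jump $J_i$ differs on the two sides of $Z$ in $M_i$. Choose local analytic coordinates $(x_1,x_2,y)$ with $x_2=\psi_i-\varphi_i$ and $Z=\{x_1=x_2=0\}$. A sheet through $z$ transverse to $M_i$ is a graph $x_1=k(x_2,y)$ with $k(0,y)=0$. So near $z$ all such sheets lie in a wedge $|x_1|\le B|x_2|$.

It follows that, near $z$, the function $g$ is generically constant on each of the four regions

$$\{\pm x_1>B|x_2|,\ \ \pm x_2>0\}.$$

Call its values $\gamma_{\pm\pm}$. By assumption,

$$\Delta=\gamma_{++}-\gamma_{+-}-\gamma_{-+}+\gamma_{--}\ne0 .$$

By condition 2, the differential of $(x_1,x_2)$ at $z$ maps the $p$-directions onto $\Re^2$, and also the $q$-directions. So for any $\eta>0$ we can choose points $p_u$ and $q_v$, at distance $O(\varepsilon)$ from $p_0$ and $q_0$, such that at $(p_u,q_v)$

$$(x_1,x_2)=\varepsilon\big(v_1-\tfrac12-u_1,\ \eta\,(v_2-\tfrac12-u_2)\big)+O(\varepsilon^2).$$

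Here $u\in\{1,\dots,n\}^2$ and $v\in\{0,\dots,n\}^2$. Taking first $\eta$ and then $\varepsilon$ small puts all these pairs in the four regions. Add columns $(v_1,v_2)$ and $(0,0)$, and subtract columns $(v_1,0)$ and $(0,v_2)$. The result is $\Delta\,[u_1<v_1][u_2<v_2]$, so $g$ realizes the dominance matrices.

*Step 6: removing the jumps.* In the remaining case no $J_i$ changes across a regular point. The other points of $Z$ have codimension at least two in $M_i$. So $J_i$ extends to a locally constant function on all of $M_i$. Reset $J_i$ to zero on the components of $M_i$ that are contained in an earlier sheet.

Fix $i$. Take a cylindrical decomposition of the graph of $\varphi_i$, with the value of $\varphi_i$ as the first variable. Up to a thin set, this partitions $P$ into connected open sets $P_{ia}$ on which $\varphi_i$ has connected level sets. Obtain sets $Q_{ib}$ from $\psi_i$ in the same way.

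The function $\varphi_i$ is an open map from $M_i\cap(P_{ia}\times Q_{ib})$ onto the interval $\varphi_i(P_{ia})\cap\psi_i(Q_{ib})$. Its fibres are products of connected sets. So this part of $M_i$ is connected, and $J_i$ has a constant value $\gamma_{iab}$ on it. We put $\gamma_{iab}=0$ if the part is empty. Let

$$\tilde g=g-\sum_{i,a,b}\gamma_{iab}\,[p\in P_{ia}]\,[q\in Q_{ib}]\,[\varphi_i(p)<\psi_i(q)],$$

and delete the boundaries of all the $P_{ia}$ and $Q_{ib}$.

At a point of a sheet outside $Z$, the term of the first sheet through that point cancels the jump of $g$. The later sheets through the point have coefficient zero. Thus $\tilde g$ is generically constant near every point outside $Z$. Since $Z$ has codimension at least two, $\tilde g$ is generically constant on each product of components. This proves (b). ∎

Condition (5) is a weak form of the rotational curvature condition of Phong and Stein [26]. The passage from dominance to halfplanes by exponential spacing is folklore. The distinction between relations built from comparisons and curved relations also governs the incidence bounds of [5]. Here curvature is only one of two obstructions. Steps 5 and 6 separate sums of comparisons from products of comparisons.

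**Lemma 8.** *Let $K$ be piecewise analytic and of piecewise finite rank. If $K$ does not have finite rank, it realizes the order matrices. If $K$ is not ordered-additive, then $c\ge2$ and $K$ realizes the dominance matrices.*

*Proof.* Apply Lemmas 6 and 7 to every $g_{ij}$ on every pair of components. If the second alternative of Lemma 7(a) always holds, then after a deletion $K$ agrees generically with an analytic kernel of finite rank. By continuity it agrees everywhere.

Suppose that the second alternative of Lemma 7(b) always holds. After a deletion, $K$ agrees generically with a finite sum of terms $a(p)b(q)$ and $a(p)b(q)[\varphi(p)<\psi(q)]$. We may assume that each term is supported on one pair of components. Terms of the first kind are allowed in Definition 2, with $\varphi=0$ and $\psi=1$. It remains to treat ties in terms of the second kind.

Choose a direction $e$ along which no $\psi$ has identically zero derivative on its component. Delete the zeros of these derivatives, and split the terms over the new components. Where $\partial_e\psi>0$, replace $[\varphi<\psi]$ by the generically equal expression $1-[-\varphi<-\psi]$.

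Now every comparison has $\partial_e\psi<0$. For any $(p,q)$ and all small $\varepsilon>0$, each comparison therefore has the same outcome at $(p,q+\varepsilon e)$ as at $(p,q)$, and none is tied at the former point. The sum is continuous at that point, and so equals $K$ there. Letting $\varepsilon\to0$ gives equality at $(p,q)$. ∎

### 1.4 The classification

**Theorem 1.** *Let $K$ be a piecewise analytic kernel.*

1. *If $K$ has finite rank, some algorithm has $t(m)=O(1)$.*
2. *If $K$ is ordered-additive but not of finite rank, some algorithm has $t(m)=O(\log m)$, and every algorithm has $t(m)=\Omega(\log m)$.*
3. *If $K$ has piecewise finite rank but is not ordered-additive, some algorithm has $t(m)=O(m^{1-\delta})$ with $\delta>0$, and every algorithm has $t(m)=\Omega((\log m/\log\log m)^2)$. This case does not occur when $c=1$.*
4. *Otherwise, every algorithm has $t(m)=\Omega(m)$.*

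*In cases 1–3, a fixed sum of $m$ terms can be evaluated in $O(\log m)$ steps after polynomial preprocessing. In case 4, evaluation takes at least $m$ steps in the worst case after any finite preprocessing.*

*Proof.* The lower bounds in case 4 follow from Lemmas 5 and 2. Those in cases 2 and 3 follow from Lemmas 8, 3 and 4.

In case 1, maintain the $d$ sums $\sum_i\alpha_ia_j(x_i)$. In case 2, use (3) and the method of [15]. For each $j$, keep a balanced tree with keys $\varphi_j(x_i)$, values $\alpha_ia_j(x_i)$ and subtree sums.

In case 3 we need, for each $j$, the total weight $\alpha_ia_j(x_i)$ of the points in the range $\{p:(p,q)\in S_j\}$. For a fixed semialgebraic family of ranges there is a structure with construction time $O(m\log m)$ and query time $O(m^{1-\delta'})$, for some $\delta'>0$ [1]. The transformation of [21] adds insertions in worst-case time $O(\log^2m)$, and slows queries by a factor of at most $O(\log m)$.

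For a fixed sum, regard the monomials in $q$ that occur in the descriptions of the $S_j$ as coordinates. The range sums are then constant on the faces of an arrangement of $O(m)$ hyperplanes in a fixed dimension. Tabulate them. After polynomial preprocessing, the face containing a point can be found in $O(\log m)$ steps [8]. ∎

The kernel $e^{-\sigma(p-q)^2}$ is analytic, and its translates are linearly independent because distinct exponentials are. So it falls in case 4, and the question posed in [15] has a negative answer for exact evaluation. Case 2 shows that the dependence on $m$ obtained in [15] is optimal.

We next describe what a fast kernel must give up. A kernel is *universal* if, on every compact subset of $X$, sums of the form (1) uniformly approximate every continuous function.

**Theorem 2.** *Let $c\ge2$, and let $K$ be a piecewise analytic kernel that has an algorithm with $t(m)=o((\log m/\log\log m)^2)$. Then there is a smooth, compactly supported function $w\ne0$ such that $\int wf=0$ for every hypothesis $f$ of the form (1). In particular, $K$ is not universal.*

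*Proof.* By Theorem 1, $K$ is ordered-additive. On a ball avoiding the deleted set, we seek an operator $\mathcal D=\sum_{|\beta|\le n}e_\beta(q)\partial^\beta$ that annihilates $b_j\cdot(h\circ\psi_j)$ for every $j$ and every smooth function $h$ of one variable.

By the chain rule, it suffices that the coefficient of $h^{(l)}\circ\psi_j$ vanish for each $j\le d$ and $l\le n$. These are $d(n+1)$ homogeneous linear equations with analytic coefficients in $\binom{n+c}{c}$ unknowns. As $c\ge2$, the unknowns outnumber the equations for large $n$. The analytic functions on a ball form an integral domain, so there is a nonzero analytic solution.

The formal adjoint $\mathcal D^*$ is then nonzero. Choose a test function $v$ on the ball with $w=\mathcal D^*v\ne0$. We have $\int w\,b_j\,(h\circ\psi_j)=0$ for all smooth $h$. By bounded convergence the same holds when $h$ is the indicator of a half-line. Hence $\int w(q)K(p,q)\,dq=0$ for generic $p$, and by continuity for all $p$. ∎

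Counting derivatives in this way is classical in the theory of superpositions; see [28].

For example, suppose that $K(p,q)=k(p-q)$ on $\Re^c$, where $c\ge2$ and $k$ is nonzero and integrable. No such $w$ can exist, since the Fourier transform of $w$ vanishes only on a null set. So no piecewise analytic kernel of this form runs in logarithmic time.

In the plane, the threshold in Theorem 2 is sharp up to the factor $(\log\log m)^2$. The universal kernel $e^{-|p_1-q_1|-|p_2-q_2|}$ has rank one on each of the four quadrants of $p-q$. Dynamic range trees [29] therefore give it $t(m)=O(\log^2m)$. We do not determine the exact cost of every kernel in case 3.

## 2 Online algorithms

### 2.1 Exact implementations

We now take $K$ to be positive semidefinite, with Hilbert space $\mathcal H_K$. On trial $t$, the projection algorithm for regression [15] receives $x_t$ and predicts $\hat y_t=f(x_t)$. It then receives $y_t$ and suffers the loss $\max(0,|y_t-\hat y_t|-\epsilon)^2$. Finally it adds a term at $x_t$ with coefficient

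$$\alpha_t=\frac{\mathrm{sign}(y_t-\hat y_t)\,\max(0,|y_t-\hat y_t|-\epsilon)}{K(x_t,x_t)}. \tag{7}$$

An *implementation* is any program, in the model of Part 1, that makes the same predictions. It may represent its hypothesis in any way.

**Theorem 3.** *Let $K$ be piecewise analytic, let $x\mapsto K(x,x)$ be positive and admissible, and let $\epsilon\ge0$. Then the bounds in cases 1–4 of Theorem 1 hold for the worst-case time per trial, over the first $m$ trials, of implementations of the projection algorithm. In particular, time $O(\log m)$ is possible if and only if $K$ is ordered-additive.*

*Proof.* A trial needs one evaluation and one insertion, which gives the upper bounds.

Conversely, an implementation supports both operations. To evaluate at $x$, present $x$ and return the outcome $y=\hat y$. To insert $\alpha K(x,\cdot)$, present $x$ and return $y=\hat y+\alpha K(x,x)+\epsilon\,\mathrm{sign}(\alpha)$. By (7) the new coefficient is $\alpha$. ∎

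### 2.2 Arbitrary learners with many coordinates

The preceding bounds concern exact values. They do not cover algorithms that output only signs or approximations, and in fixed dimension approximation does help [12, 16]. We now let $c$ grow, and we ask only for a loss bound.

Fix a rational $\sigma>0$, and let $\kappa(p,q)$ be either $e^{-\sigma|p-q|}$ or $e^{-\sigma(p-q)^2}$. The kernel with interactions of order $k$ is

$$K^{(k)}(p,q)=\sum_{S\subset\{1,\dots,c\},\ |S|=k}\ \prod_{i\in S}\kappa(p_i,q_i).$$

Thus $K^{(1)}$ is additive, and $K^{(c)}$ is the Laplace or Gaussian kernel on $\Re^c$. For the additive Laplace kernel, the algorithm of [15] uses $O(c\log t)$ arithmetic operations on trial $t$. Its total loss is at most $c\|u\|^2$ whenever $u\in\mathcal H_K$ fits the data to within $\epsilon$.

**Definition 5.** Consider a randomized word-RAM learner that is given $c$, a norm bound $U\ge1$ and a horizon $\ell$. Patterns lie in $\{0,1/c\}^c$, outcomes are integers, and $\epsilon=1$. The learner has *prediction exponent* $a\ge1$ if there is a constant $C$ such that the following hold whenever some $u\in\mathcal H_K$ with $\|u\|\le U$ fits the data to within $\epsilon$.

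- The expected total loss is at most $(cU)^C\ell^{1-1/C}$.
- Initialization and each update take at most $(cU\ell)^C$ steps.
- Each prediction takes at most $c^a(cU\ell)^{o(1)}$ steps.

**Lemma 9.** *Suppose that $K^{(2)}$ has a learner with prediction exponent $a$ and $d=2$, or that $K^{(c)}$ has one and $d$ is any constant. Let $P$ be a sum of distinct multilinear monomials of degree $d$ in $c$ variables. After preprocessing in time polynomial in $c$, we can decide whether $P(x)\ne0$, for any given $x\in\{0,1\}^c$, in time $c^{a+o(1)}$. The error probability can be made any inverse polynomial in $c$.*

*Proof.* Identify $x$ with the pattern $x/c$, and let $\rho=\kappa(0,1/c)$. Then $\rho^c\ge e^{-\sigma}$, and $1-\rho^2\ge\sigma/c^2$ for large $c$. On one bit, $\kappa$ has the feature map $x_i\mapsto(\rho^{x_i},\,x_i\sqrt{1-\rho^2})$.

Put $\omega(x)=1$ for $K^{(2)}$, and $\omega(x)=\rho^{\sum_ix_i}$ for $K^{(c)}$. Taking products of the one-bit features shows that $\omega P$ is the restriction to the cube of a function in $\mathcal H_K$ with squared norm at most $c^d(1-\rho^2)^{-d}$. So $u=10e^\sigma\omega P$ has norm at most some $U$ that is polynomial in $c$.

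Choose $\ell$, polynomial in $c$, with $(cU)^C\ell^{-1/C}\le2^{-d-6}$. Train the learner on independent uniform patterns, with integer outcomes within one of $u(x)$. Stop just before a uniformly chosen trial in $\{1,\dots,\ell\}$ and keep the learner's state. After each later prediction we undo its writes.

On a fresh uniform pattern the expected loss is at most $2^{-d-6}$. Except with that probability, the loss is below one, and hence $|\hat y-u(x)|<3$. Rounding $\hat y/(10e^\sigma\omega(x))$ then recovers the integer $P(x)$.

For an arbitrary $x$, draw independent uniform $r_1,\dots,r_{d+1}\in\{0,1\}^c$. Since $P$ has degree $d$, the usual Reed–Muller identity (see [3]) gives

$$P(x)\equiv\sum_{\emptyset\ne S\subset\{1,\dots,d+1\}}P\Big(x\oplus\bigoplus_{j\in S}r_j\Big)\pmod2 .$$

Each point on the right is uniform. So we obtain $P(x)\bmod2$ with error probability at most $1/32$.

Finally, apply this procedure after discarding each monomial of $P$ independently with probability one half. The output is odd with probability at most $1/32$ if $P(x)=0$, and with probability at least $15/32$ otherwise. Using $O(\log c)$ independently trained copies separates the two cases. ∎

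We use two standard hypotheses about randomized algorithms. The *online matrix-vector hypothesis* implies the following [14]. After polynomial preprocessing of a Boolean $n\times n$ matrix $M$, one cannot decide whether $v^TMw\ne0$ for $n$ Boolean pairs $(v,w)$, presented online, in total time $O(n^{3-\delta})$ for any $\delta>0$. The *hyperclique hypothesis* [19] says that, for each $h>3$, detecting a clique on $h$ vertices in a 3-uniform hypergraph on $n$ vertices takes time $n^{h-o(1)}$.

**Theorem 4.** *Under the online matrix-vector hypothesis, no learner for $K^{(2)}$ has prediction exponent less than two. Under the hyperclique hypothesis, no learner for $K^{(c)}$ has a finite prediction exponent.*

*Proof.* For the first claim, apply Lemma 9 to $P(v,w)=v^TMw$ with $c=2n$. The $n$ queries take time $n^{1+a+o(1)}$, so $a\ge2$.

For the second claim, suppose that the exponent is $a$, and fix an integer $j>2a+1$. Use one variable for each pair of vertices. Let $P$ be the sum, over the cliques on $j$ vertices, of the product of the variables of their pairs. Preprocess $P$ by Lemma 9. This takes polynomial time, with an exponent independent of $h$.

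For each clique $T$ on $h-j$ vertices, set the variable of $\{v,w\}$ to one exactly when $v,w\notin T$ and $T\cup\{v,w\}$ is a clique. When $T$ is extended by $j$ new vertices, every triple either lies among the new vertices or contains at most two of them. So $P\ne0$ at this assignment exactly when $T$ extends to a clique on $h$ vertices.

All the queries together take time $n^{h-j+2a+o(1)}$. For large $h$ the total time is $O(n^{h-1})$, contradicting the hypothesis. ∎
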